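\documentclass[12pt,a4paper,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the instrumental variable bounds on direct effects with interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Instrumental variable (IV) estimands lose their usual meaning when one person's instrument or treatment reaches other people. For this setting, Nibbering and Oosterveen (2025) bound local average direct effects with any number of peers. This paper gives a short proof of their theorem. Each of the four bounds is an ordinary Wald ratio, computed after imputing constants for the individuals whose peers do not have the required treatment status. One switch of the instrument gives the exact error of this ratio, which leads to a necessary and sufficient condition for each bound. The monotone response and selection conditions must be taken within the groups to which the original proof applies them: an example shows that conditioning on own compliance type alone is not enough. The same argument covers the spillover effects.
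\end{abstract}

\section{Introduction}
In the instrumental variable (IV) model of \citet{imbens1994}, the Wald ratio identifies a local average treatment effect because switching the instrument changes nothing except for the compliers. Interference breaks this argument. A student who is offered tutoring may bring a classmate along, so that the response of her test score mixes the effect of her own tutoring with that of the classmate's. \citet{nibbering2025}, henceforth NO, isolate the first of these effects. Their Theorem~1 gives a lower and an upper bound on the direct effect with untreated peers, and another two with treated peers. It allows for any number of peers and for two-sided noncompliance.

This paper proves that theorem by restoring the classical argument. We keep the outcome and treatment of an individual if the peers have the required treatment status, and overwrite both by constants otherwise. In the resulting data, the own instrument again changes nothing outside the target population. Their Wald ratio therefore equals the direct effect plus an imputation error. The four bounds of NO turn out to be this one ratio at four imputed values.

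The only earlier proof that we know is the one in Appendix~A of NO. It treats the two direct effects separately, expands eight first stages and six reduced forms, and recombines them into the effect plus a remainder, once for each bound. We arrive at the same remainders from one first stage and one reduced form, and then read off the imputed values from an identity between indicators. Both effects are handled at once, pairs need no separate treatment, and no result of NO is used.

One point in the original statement needs care. Its monotone treatment response (MTR) and monotone treatment selection (MTS) conditions, which adapt \citet{manski1997} and \citet{manski2000}, are printed conditional on the individual's own compliance type. The original proof applies them to smaller groups that also specify the behavior of the peers. We state the conditions for those groups. Nothing is lost in this way. Read literally, the printed version is false, and our condition for each bound is necessary as well as sufficient, so our result contains every valid reading of the theorem.

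Several ingredients are borrowed. The parameters, assumptions and bounds are due to NO, and a restriction related to their irrelevance assumption appears in \citet{imai2021}. Bounding an effect by filling in unobserved outcomes goes back at least to \citet{manski1990}. Recovering the mean of a latent group from the product of the outcome and a treatment indicator is familiar from \citet{imbens1997} and \citet{abadie2002}, and \citet{goff2024} gives a general account. \citet{vazquez2023} studies five of the six compliance types below, and expresses direct and spillover effects in pairs as Wald ratios under one-sided noncompliance, where his effects require no imputation. \citet{kormos2025} and \citet{acerenza2025} derive other bounds for two interacting treatments or individuals. What we add is the joint imputation of outcome and treatment, the proof that it yields, and the counterexample.

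Section~\ref{sec:iv} sets up the model. Section~\ref{sec:results} states the results on direct effects, followed by those on spillover effects, and Section~\ref{sec:own} examines conditions on own type. The appendix contains the proofs, with the whole proof of the main theorem in Appendix~\ref{app:direct}.

\section{Instrumental variables with interference}\label{sec:iv}
We adopt the setting and notation of NO. Individual $i$ has an outcome $Y_i$, a binary treatment $D_i$, a binary instrument $Z_i$, and $m\geq1$ peers, whose treatments and instruments form the vectors $D_{(i)}$ and $Z_{(i)}$. Being peers is mutual. Interference is partial, so that the potential treatments can be written as $D_i(z_i,z_{(i)})$ and $D_{(i)}(z_i,z_{(i)})$. A scalar in the place of a vector stands for the constant vector. In particular, $D_{(i)}\neq d$ means that at least one peer has a treatment other than $d$.

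Potential outcomes have finite means, and the four assignments $(Z_i,Z_{(i)})=(a,b)$ with $a,b\in\{0,1\}$ have positive probability. For a random variable $X$, write
\begin{align*}
\Delta^{ab}_{a'b'}\E[X|Z]=\E[X|Z_i=a,Z_{(i)}=b]-\E[X|Z_i=a',Z_{(i)}=b'].
\end{align*}
We also use the indicators $D^\lor_{(i)}=\one\{D_{(i)}=0\}$ and $D^\land_{(i)}=\one\{D_{(i)}=1\}$, together with $D^\lor_{i(i)}=(1-D_i)D^\lor_{(i)}$ and $D^\land_{i(i)}=D_iD^\land_{(i)}$.

\begin{assumption}[Exclusion and independence]\label{ass:iv}\ \\
The potential outcomes $Y_i(d_i,d_{(i)})$ do not depend on the instruments. These outcomes and the potential treatments of $i$ and the peers are jointly independent of $(Z_i,Z_{(i)})$.
\end{assumption}

\subsection{Causal parameters}
For $d\in\{0,1\}$, the direct effect is the average effect of own treatment with all peers held at $d$:
\begin{align}
\tau_D(d)&=\E[Y_i(1,d)-Y_i(0,d)|K_d],\\
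K_d&=\{D_i(1,d)>D_i(0,d),\ D_{(i)}(d,d)=d\}.\notag
\end{align}
The spillover effect holds own treatment at $d$ and lets the peers respond to their instruments:
\begin{align}
\tau_S(d)&=\E[Y_i(d,D_{(i)}(d,1))-Y_i(d,0)|K'_d],\\
K'_d&=\{D_{(i)}(d,1)\neq D_{(i)}(d,0)=0,\ D_i(d,d)=d\}.\notag
\end{align}

\subsection{Identifying assumptions}
As in NO, the next two assumptions apply to every individual, and hence also to the peers of $i$. They hold for each $z_{(i)}\in\{0,1\}^m$.

\begin{assumption}[Monotonicity]\label{ass:mono}\ \\
$D_i(1,z_{(i)})\geq D_i(0,z_{(i)})$ and, elementwise, $D_{(i)}(1,z_{(i)})\geq D_{(i)}(0,z_{(i)})$.
\end{assumption}

\begin{assumption}[Irrelevance]\label{ass:irr}\ \\
$D_i(1,z_{(i)})=D_i(0,z_{(i)})$ implies $D_{(i)}(1,z_{(i)})=D_{(i)}(0,z_{(i)})$.
\end{assumption}

In words, every treatment is nondecreasing in every instrument, and an instrument that fails to move its owner's treatment moves no treatment at all. Assumption~\ref{ass:mono} is taken from Assumptions~1.3 and~2 of NO, and Assumption~\ref{ass:irr} is their Assumption~3.

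Monotonicity leaves six values for $(D_i(1,1),D_i(1,0),D_i(0,1),D_i(0,0))$. They define the always-takers $A_i$ (1111), social compliers $S_i$ (1110), compliers $C_i$ (1100), peer compliers $P_i$ (1010), group compliers $G_i$ (1000), and never-takers $N_i$ (0000). For the direct effects, these types serve only to match our statement with that of NO.

\section{Interference with one or more peers}\label{sec:results}

\subsection{Direct effects}
Fix $d\in\{0,1\}$ and a real number $c$. Define the imputed data and their Wald ratio by
\begin{align}\label{eq:impute}
(\tilde Y_i,\tilde D_i)=
\begin{cases}
(Y_i,D_i)&\text{if }D_{(i)}=d,\\
(c,1-d)&\text{otherwise,}
\end{cases}
\qquad
W_d(c)=\frac{\Delta^{1d}_{0d}\E[\tilde Y_i|Z]}{\Delta^{1d}_{0d}\E[\tilde D_i|Z]}.
\end{align}
The value of $c$ matters only for those members of $K_d$ who take a peer along when their own instrument changes:
\begin{align*}
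M_d=K_d\cap\{D_{(i)}(1-d,d)\neq d\}.
\end{align*}

\begin{lemma}[Imputation error]\label{lemma:wald}\ \\
Under Assumptions \ref{ass:iv}--\ref{ass:irr}, if $\Pb[K_d]>0$, then for every $c$
\begin{align}\label{eq:error}
W_d(c)-\tau_D(d)=(-1)^d\,\frac{\E[(c-Y_i(1-d,d))\one_{M_d}]}{\Pb[K_d]}.
\end{align}
\end{lemma}

The bounds use two choices of $c$. With $J_d=\one\{D_i=1-d,\ D_{(i)}=d\}$, let
\begin{align}
r_d&=\E[Y_i|D_i=d,D_{(i)}=d,Z_i=1-d,Z_{(i)}=1-d], & L^{1d}_{0d}&=W_d(r_d),\label{eq:L}\\
q_d&=\frac{\Delta^{d1}_{d0}\E[Y_iJ_d|Z]}{\Delta^{d1}_{d0}\E[J_d|Z]}, & U^{1d}_{0d}&=W_d(q_d).\label{eq:U}
\end{align}
These are exactly the bounds of NO. Indeed, $\tilde Y_i=c+(Y_i-c)\one\{D_{(i)}=d\}$, while $\tilde D_i$ equals $1-D^\lor_{i(i)}$ for $d=0$ and $D^\land_{i(i)}$ for $d=1$. Hence
\begin{align*}
W_0(c)&=-\frac{\Delta^{10}_{00}\E[Y_iD^\lor_{(i)}|Z]}{\Delta^{10}_{00}\E[D^\lor_{i(i)}|Z]}
+c\,\frac{\Delta^{10}_{00}\E[D^\lor_{(i)}|Z]}{\Delta^{10}_{00}\E[D^\lor_{i(i)}|Z]},\\
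W_1(c)&=\frac{\Delta^{11}_{01}\E[Y_iD^\land_{(i)}|Z]}{\Delta^{11}_{01}\E[D^\land_{i(i)}|Z]}
-c\,\frac{\Delta^{11}_{01}\E[D^\land_{(i)}|Z]}{\Delta^{11}_{01}\E[D^\land_{i(i)}|Z]},
\end{align*}
and inserting $r_d$ and $q_d$ gives their equations (9)--(12).

The proof shows that $r_d$ and $q_d$ are mean potential outcomes of the comparison groups
\begin{align*}
R_d&=\{D_i(1-d,1-d)=d,\ D_{(i)}(1-d,1-d)=d\},\\
Q_d&=\{D_i(d,d)=1-d,\ D_{(i)}(d,1-d)\neq D_{(i)}(d,d)=d\}.
\end{align*}
Table~\ref{tab:groups} translates all groups into compliance types. The groups $K_d$, $R_d$ and $Q_d$ are the ones that NO require to have positive probability.

\begin{table}[t]
\centering\small
\caption{The groups in Theorem~\ref{thm:direct}}\label{tab:groups}
\begin{tabular}{lllll}
\toprule
&\multicolumn{2}{c}{$d=0$}&\multicolumn{2}{c}{$d=1$}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
&Own type&Peers&Own type&Peers\\
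\midrule
$K_d$&$S_i$ or $C_i$&$D_{(i)}(0,0)=0$&$C_i$ or $G_i$&$D_{(i)}(1,1)=1$\\
$M_d$&$S_i$ or $C_i$&$D_{(i)}(1,0)\neq D_{(i)}(0,0)=0$&$C_i$ or $G_i$&$D_{(i)}(0,1)\neq D_{(i)}(1,1)=1$\\
$R_d$&$N_i$&all never-takers&$A_i$&all always-takers\\
$Q_d$&$A_i$&$D_{(i)}(0,1)\neq D_{(i)}(0,0)=0$&$N_i$&$D_{(i)}(1,0)\neq D_{(i)}(1,1)=1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Bounds on direct effects]\label{thm:direct}\ \\
Let Assumptions \ref{ass:iv}--\ref{ass:irr} hold.
\begin{enumerate}
\item If $\Pb[K_0]>0$, then
\begin{enumerate}
\item $L^{10}_{00}\leq\tau_D(0)$, provided that $\Pb[R_0]>0$ and\\
$\E[Y_i(1,0)|M_0]\geq\E[Y_i(0,0)|M_0]\geq\E[Y_i(0,0)|R_0]$;
\item $\tau_D(0)\leq U^{10}_{00}$, provided that $\Pb[Q_0]>0$ and\\
$\E[Y_i(1,0)|Q_0]\geq\E[Y_i(1,0)|M_0]$.
\end{enumerate}
\item If $\Pb[K_1]>0$, then
\begin{enumerate}
\item $L^{11}_{01}\leq\tau_D(1)$, provided that $\Pb[R_1]>0$ and\\
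$\E[Y_i(1,1)|R_1]\geq\E[Y_i(0,1)|R_1]\geq\E[Y_i(0,1)|M_1]$;
\item $\tau_D(1)\leq U^{11}_{01}$, provided that $\Pb[Q_1]>0$ and\\
$\E[Y_i(0,1)|M_1]\geq\E[Y_i(0,1)|Q_1]$.
\end{enumerate}
\end{enumerate}
More precisely, given the stated positive probabilities and $\Pb[M_d]>0$, each bound holds if and only if the first mean in its condition is at least the last. If $\Pb[M_d]=0$, no condition on outcomes is needed and $W_d(c)=\tau_D(d)$ for every $c$.
\end{theorem}

This is Theorem~1 of NO, with the conditioning groups of their proof written out. The case $m=1$ is their Lemma~1. Inequalities within a group are MTR conditions, and inequalities between groups are MTS conditions. Their only role is to sign the imputation error in \eqref{eq:error}.

\subsection{Spillover effects}
The spillover result of NO follows by exchanging the roles of the individual and the peers. It uses one more assumption.

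\begin{assumption}[One-sided noncompliance]\label{ass:osn}\ \\
Every individual satisfies $D_i(0,z_{(i)})=0$ for all $z_{(i)}$.
\end{assumption}

We now impute when own treatment differs from $d$, and take as treatment variable the indicator that some peer is treated:
\begin{align}
(\hat Y_i,\hat D_i)=
\begin{cases}
(Y_i,1-D^\lor_{(i)})&\text{if }D_i=d,\\
(c,1-d)&\text{otherwise,}
\end{cases}
\qquad
V_d(c)=\frac{\Delta^{d1}_{d0}\E[\hat Y_i|Z]}{\Delta^{d1}_{d0}\E[\hat D_i|Z]}.
\end{align}
In terms of the original data,
\begin{align*}
V_0(0)=-\frac{\Delta^{01}_{00}\E[Y_i(1-D_i)|Z]}{\Delta^{01}_{00}\E[D^\lor_{i(i)}|Z]},
\qquad
V_1(c)=\frac{\Delta^{11}_{10}\E[(Y_i-c)D_i|Z]}{\Delta^{11}_{10}\E[D_i(1-D^\lor_{(i)})|Z]}.
\end{align*}
Let $q'=\Delta^{11}_{10}\E[Y_iJ_0|Z]/\Delta^{11}_{10}\E[J_0|Z]$ and $Q'=C_i\cap\{D_{(i)}(1,1)\neq0\}$. Then $V_0(0)$, $V_1(q')$ and $V_1(r_0)$ are the three estimands in Theorem~2 of NO.

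\begin{theorem}[Bounds on spillover effects]\label{thm:spill}\ \\
Let Assumptions \ref{ass:iv}--\ref{ass:osn} hold.
\begin{enumerate}
\item If $\Pb[K'_0]>0$, then $\tau_S(0)=V_0(0)$.
\item If $\Pb[K'_1]>0$, then
\begin{enumerate}
\item $V_1(q')\leq\tau_S(1)$, provided that $\Pb[Q']>0$ and\\
$\E[Y_i(1,0)|Q']\geq\E[Y_i(1,0)|G_i]$;
\item $\tau_S(1)\leq V_1(r_0)$, provided that $\Pb[R_0]>0$ and\\
$\E[Y_i(1,0)|G_i]\geq\E[Y_i(0,0)|G_i]\geq\E[Y_i(0,0)|R_0]$;
\item $\tau_S(1)=V_1(c)$ for every $c$, provided that $\Pb[G_i]=0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\section{Conditions on own compliance type}\label{sec:own}
The MTR and MTS conditions printed in NO omit the restrictions on the peers. That is, they replace $M_d$, $R_d$ and $Q_d$ by the own types in Table~\ref{tab:groups}, and $Q'$ by $C_i$. An inequality between the means of two types need not pass to subgroups of these types, and the bounds can fail for this reason.

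\begin{proposition}[Own-type conditions are insufficient]\label{prop:own}\ \\
For each of the six bounds in Theorems \ref{thm:direct} and \ref{thm:spill}, there is a population of exchangeable pairs in which the bound is violated, although the numbered assumptions and positive-probability conditions of that theorem hold, and all MTR and MTS conditions on own type hold with equality.
\end{proposition}

Conditions on own type do suffice under two further requirements. The first is that mean potential outcomes, given all potential treatments, depend on own type only, in the spirit of the independence of peers' types in \citet{vazquez2023}. The second is that each inequality is imposed on the listed types one by one. A mean over $M_d$ is then a weighted average of own-type means, and the conditions of Theorem~\ref{thm:direct} follow by averaging.

\section{Conclusion}
The bounds of NO on direct effects are Wald ratios of imputed data. This reduces their proof to the complier argument of \citet{imbens1994} and the identification of two comparison means. It also shows what an application must defend: for each bound, one inequality between a comparison group and the individuals who take a peer along.

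\clearpage
\appendix

\section{Proof Lemma~\ref{lemma:wald} and Theorem~\ref{thm:direct}}\label{app:direct}
By Assumption~\ref{ass:iv}, the mean of a function of $(Y_i,D_i,D_{(i)})$ given an assignment is the unconditional mean of its potential value under that assignment. We use this throughout.

\subsection{First stage and reduced form}\label{app:wald}
Hold $Z_{(i)}=d$ and switch $Z_i$ from $d$ to $1-d$. Outside $K_d$, the pair $(\tilde Y_i,\tilde D_i)$ does not change. Either $D_i$ does not respond, and then by irrelevance no treatment does. Or $D_{(i)}(d,d)\neq d$, and then by monotonicity $D_{(i)}(1-d,d)\neq d$, so the pair is $(c,1-d)$ before and after.

On $K_d$, the pair moves from $(Y_i(d,d),d)$ to $(Y_i(1-d,d),1-d)$, except that on $M_d$ its first entry ends at $c$. Taking expectations,
\begin{align*}
\Delta^{1d}_{0d}\E[\tilde D_i|Z]&=\Pb[K_d],\\
\Delta^{1d}_{0d}\E[\tilde Y_i|Z]&=\tau_D(d)\Pb[K_d]+(-1)^d\,\E[(c-Y_i(1-d,d))\one_{M_d}],
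\end{align*}
where $(-1)^d$ accounts for the direction of the switch. Dividing proves Lemma~\ref{lemma:wald}.

\subsection{Imputed values}
Under the assignment $(1-d,1-d)$, the event $\{D_i=d,D_{(i)}=d\}$ is $R_d$. Hence
\begin{align}\label{eq:r}
r_d=\E[Y_i(d,d)|R_d].
\end{align}

For $q_d$, we first note that irrelevance extends to the peers as a block: for $z\in\{0,1\}$,
\begin{align}\label{eq:block}
D_{(i)}(z,1)=D_{(i)}(z,0)\quad\text{implies}\quad D_i(z,1)=D_i(z,0).
\end{align}
To see this, turn on the peers' instruments one at a time. The vector $D_{(i)}$ is nondecreasing along the way and ends where it started, so it is constant. No instrument moves its owner's treatment, so none moves $D_i$.

Write $J_d(z_i,z_{(i)})$ for the potential value of $J_d$. Then
\begin{align}\label{eq:J}
J_d(z,d)-J_d(z,1-d)=\one\{D_i(z,d)=1-d,\ D_{(i)}(z,1-d)\neq D_{(i)}(z,d)=d\}.
\end{align}
Indeed, if $D_{(i)}(z,1-d)\neq d$, both sides equal $J_d(z,d)$. Otherwise monotonicity gives $D_{(i)}(z,d)=d$ as well, and both sides vanish by \eqref{eq:block}. For $z=d$, the event in \eqref{eq:J} is $Q_d$. Since $Y_iJ_d=Y_i(1-d,d)J_d$, we obtain
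\begin{align}\label{eq:q}
q_d=\E[Y_i(1-d,d)|Q_d].
\end{align}

\subsection{Construction bounds}
If $\Pb[M_d]=0$, the error \eqref{eq:error} is zero. Otherwise, $W_0(c)-\tau_D(0)$ has the sign of $c-\E[Y_i(1,0)|M_0]$, and $W_1(c)-\tau_D(1)$ has the sign of $\E[Y_i(0,1)|M_1]-c$. Inserting \eqref{eq:r} for $c$ gives the claims on the lower bounds, and inserting \eqref{eq:q} gives those on the upper bounds. \qed

\section{Proof Theorem~\ref{thm:spill}}
Let $M'_d=K'_d\cap\{D_i(d,1-d)\neq d\}$. Hold $Z_i=d$ and switch $Z_{(i)}$ from $d$ to $1-d$. Assumption~\ref{ass:osn} gives $D_{(i)}(d,0)=0$, which leaves two possibilities outside $K'_d$. Either $D_{(i)}$ does not respond, and then by \eqref{eq:block} no treatment does. Or $D_i(d,d)\neq d$, and then by monotonicity $D_i(d,1-d)\neq d$. In both cases $(\hat Y_i,\hat D_i)$ does not change.

On $K'_d$, the pair moves from $(Y_i(d,D_{(i)}(d,d)),d)$ to $(Y_i(d,D_{(i)}(d,1-d)),1-d)$, except that on $M'_d$ its first entry ends at $c$. Taking expectations and dividing,
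\begin{align}\label{eq:errorS}
V_d(c)-\tau_S(d)=(-1)^d\,\frac{\E[(c-Y_i(d,D_{(i)}(d,1-d)))\one_{M'_d}]}{\Pb[K'_d]}.
\end{align}

Since $D_i(0,1)=0$, the event $M'_0$ is empty, which proves part~1. By \eqref{eq:block} and Assumption~\ref{ass:osn}, $M'_1=\{D_i(1,1)>D_i(1,0)\}=G_i$. Thus $V_1(c)-\tau_S(1)$ has the sign of $\E[(Y_i(1,0)-c)\one_{G_i}]$. For $d=0$ and $z=1$, the event in \eqref{eq:J} is $Q'$ under Assumption~\ref{ass:osn}, so $q'=\E[Y_i(1,0)|Q']$. Together with \eqref{eq:r}, this proves part~2. \qed

\section{Proof Proposition~\ref{prop:own}}
In both examples $m=1$, and the instruments are fair coins, independent of each other and of the types. We write $CP$ for a complier whose peer is a peer complier, and similarly for other pairs. All potential outcomes of an individual are equal to one number, so every causal effect is zero. That number has mean zero given own type, so all MTR and MTS conditions on own type hold with equality. Assumptions \ref{ass:iv} and \ref{ass:mono} hold by construction.

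\subsection{Direct effects}
Give probability $1/8$ to each of $AA$, $NN$, $AC$, $CA$, $NC$, $CN$, $CP$ and $PC$. Irrelevance holds because only a complier's instrument ever moves another person's treatment, and it always moves the complier's own. Let the outcome be $t$ on $CP$, $-t$ on $CN$, and $0$ elsewhere.

The comparison groups are $R_0=NN$, $R_1=AA$, $Q_0=AC$ and $Q_1=NC$, so $r_d=q_d=0$. Moreover, $K_0=CP\cup CN$, $K_1=CP\cup CA$, and $M_0=M_1=CP$. Lemma~\ref{lemma:wald} gives
\begin{align*}
L^{10}_{00}=U^{10}_{00}=-t/2,\qquad L^{11}_{01}=U^{11}_{01}=t/2.
\end{align*}
The bounds $U^{10}_{00}$ and $L^{11}_{01}$ fail for $t=1$, and the other two fail for $t=-1$.

\subsection{Spillover effects}
Give probability $1/5$ to each of $GG$, $CC$, $NN$, $CN$ and $NC$, with outcomes $0$, $t$, $t$, $-t$ and $-t$ in that order. Assumption~\ref{ass:osn} holds. So does irrelevance, since an instrument moves another person's treatment only in $GG$, where the two treatments coincide. Here $Q'=CC$, $R_0=NN$ and $K'_1=GG\cup CC$. Thus $q'=r_0=t$, and \eqref{eq:errorS} gives $V_1(q')=V_1(r_0)=-t/2$. The upper bound fails for $t=1$ and the lower bound for $t=-1$. \qed

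\end{document}
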